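# Sharp Generation Bounds for Gaussian VAEs on Bounded Data: What the Reconstruction and KL Terms Can Certify

Claude

*Autonomous unpublished manuscript*

## Abstract

Futami and Fujisawa (2026) bound the expected squared 2-Wasserstein generation error of a jointly trained Gaussian variational autoencoder (VAE) by the expectation of $2D+3\sqrt{2R}+2/\sqrt n$. Here $D$ and $R$ are the reconstruction and KL terms on $n$ training points, and data and reconstructions lie in a set of diameter one. We determine the best possible bound in terms of $D$ and $R$ when the networks and dimensions are unrestricted. It is
$$D+\frac{e^{2R}-1}{2\log(1/D)},$$
up to a factor $1+o(1)$ as this quantity tends to zero. After truncation at one, it is optimal everywhere up to universal constants. Sampling costs only a factor $\sqrt n/(\sqrt n-1)$. On suitable two-point data, every near-minimizer of the $\beta$-VAE objective attains the bound as $\beta\to0$. For a fixed number $L$ of Gaussian layers, with prior and encoder factorized in the same order, we locate the rate at which the guarantee disappears as $D\to0$: it is half the $2L$-fold iterated logarithm of $1/D$.

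## 1. Introduction

A VAE is trained by decoding samples from its encoder, but it generates data by decoding samples from its prior. The KL term is meant to connect these two procedures. It is therefore natural to ask how much the two training losses reveal about the generated distribution.

Several upper bounds address this question. Mbacke et al. (2023) treat Lipschitz networks with a decoder fixed in advance. Chen et al. (2025) allow a learned decoder at the price of an additional information term. Futami and Fujisawa (2025; 2026) remove the dependence on the decoder, first for discrete and then for Gaussian latent variables. Their Gaussian bound exceeds the trivial bound of one once $R\ge1/18$, however small $D$ is. We know of no lower bound showing whether this is necessary.

For arbitrary encoders some such loss is unavoidable: perfect reconstruction at rate $R$ is compatible with generation error $1-e^{-R}$. We show that Gaussian encoders behave differently. At every fixed rate their generation error vanishes with $D$, and we identify the worst-case speed, including its constant.

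*Table 1. Bounds on the squared Wasserstein error at diameter one, omitting sampling terms. The last three rows take $D\to0$ at fixed $R>0$. The exponent $\theta(R)$ is defined in Section 2.*

| Study | Encoder | Bound | Matching example |
|---|---|---|---|
| Futami & Fujisawa (2026) | One Gaussian layer | $2D+3\sqrt{2R}$ | No |
| **Theorem 2** | One Gaussian layer | $(1+o(1))\dfrac{e^{2R}-1}{2\log(1/D)}$ | Yes |
| **Theorem 4** | $L\ge2$ Gaussian layers, prior in the same order | $(\log^{(2L-2)}(1/D))^{-\theta(R)+o(1)}$ | Yes |
| Proposition 1 | Arbitrary, or two Gaussian layers with prior in reverse order | $1-e^{-R}+o(1)$ | Yes |

We make three contributions.

First, we find the **optimal generation bound** for a standard Gaussian VAE on bounded data (Theorem 2 and Corollary 1). The upper bound allows full covariances in any dimension. The matching example has two data points and one latent coordinate.

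Second, we show that **optimal training does not improve the worst case** (Theorem 3). On data with a suitably rare class and with $\beta\to0$, every near-minimizer reconstructs that class, almost never generates it, and meets the bound with its exact constant.

Third, we determine the **effect of stochastic depth** as $D\to0$ (Theorem 4 and Proposition 1). When prior and encoder share an order, each layer adds two logarithms to the largest rate at which a guarantee survives. When their orders are opposite, two layers already have the same worst case as an arbitrary encoder.

## 2. Background

**Notations.** Logarithms are natural. We write $\log^{(j)}$ and $\exp^{(j)}$ for $j$-fold iterates, $\Phi$ for the standard normal distribution function, and $qf=\int f\,dq$. Put
$$\kappa(u)=\tfrac12(u-1-\log u).$$
For $a\ge0$, let $\theta(a)\in(0,1]$ solve $\kappa(\theta(a))=a$. This is the least variance that a Gaussian within KL divergence $a$ of $\mathcal N(0,I)$ can have in any direction.

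### 2.1. Gaussian VAEs

Let $\mathcal X$ be a subset of a Euclidean space. A *Gaussian VAE* consists of the prior $p=\mathcal N(0,I_k)$, encoders $q_x=\mathcal N(\mu_x,\Sigma_x)$ with $\Sigma_x\succ0$, and a measurable decoder $g:\mathbb R^k\to\mathcal X$.

**Assumption 1.** *The diameter of $\mathcal X$ is at most one.*

We assume this throughout. For squared diameter $\Delta$, divide all squared distances by $\Delta$.

Write $d_x=\mathbb E_{q_x}\|x-g(Z)\|^2$ and $K_x=\mathrm{KL}(q_x\|p)$. For a distribution $\nu$ on $\mathcal X$, define
$$D=\mathbb E_\nu d_x,\qquad R=\mathbb E_\nu K_x,\qquad A=\mathbb E_{x\sim\nu}\mathbb E_{Z\sim p}\|x-g(Z)\|^2 .$$
The last quantity is the cost of the independent coupling. It satisfies
$$W_2^2(\nu,g\#p)\le A,\qquad \mathrm{Var}(\nu)\le A. \tag{1}$$

### 2.2. Generation bounds

Let $\hat D,\hat R,\hat A$ be these quantities for the empirical distribution of $n$ independent samples from $\mathcal D$. A randomized algorithm may learn the encoder and decoder from the same samples.

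**Theorem 1** (Futami & Fujisawa, 2026, Theorem 4). *For diagonal Gaussian encoders satisfying their regularity assumption,*
$$\mathbb E\,W_2^2(\mathcal D,g\#p)\le \mathbb E\Big[2\hat D+3\sqrt{2\hat R}\Big]+\frac2{\sqrt n}.$$

To measure how far this can be improved, define for $0<d<1$ and $r\ge0$
$$F(d,r)=\sup W_2^2(\nu,g\#p),\qquad G(d,r)=\sup A.$$
Both suprema range over all dimensions, all $\mathcal X$, all finitely supported $\nu$, and all Gaussian VAEs with $D\le d$ and $R\le r$. By (1), $F\le G$. Upper bounds on $G$ will give population guarantees, and lower bounds on $F$ will rule out better ones.

## 3. Analysis of VAEs

### 3.1. The optimal bound

Set
$$B(d,r)=d+\frac{e^{2r}-1}{2\log(1/d)} .$$

**Theorem 2.** *Under Assumption 1, for every $\varepsilon>0$ there is $\delta>0$ such that*
$$(1-\varepsilon)B(d,r)\le F(d,r)\le G(d,r)\le(1+\varepsilon)B(d,r)\quad\text{whenever }B(d,r)\le\delta .$$
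*There are also universal constants $c,C>0$ such that, for all $0<d<1$ and $r\ge0$,*
$$c\min\{1,B(d,r)\}\le F(d,r)\le G(d,r)\le C\min\{1,B(d,r)\}.$$
*The lower bounds hold with $\mathcal X=[0,1]$, data supported on $\{0,1\}$, and $k=1$.*

The proof is in Appendix B. The next statement puts the result in the form of Theorem 1. At the endpoints we set $G(0,r)=0$, as Theorem 2 implies, and $G(1,r)=1$.

**Corollary 1.** *Suppose Assumption 1 holds.*

*(a) For every $n\ge2$, distribution, algorithm, and Borel function $\Psi\ge G$,*
$$\mathbb E\,W_2^2(\mathcal D,g\#p)\le\frac{\sqrt n}{\sqrt n-1}\,\mathbb E\,\Psi(\hat D,\hat R).$$

*(b) Let $\Psi_n\ge0$ be Borel, nondecreasing in each argument, and pointwise bounded in $n$. Suppose that $\mathbb E\,W_2^2(\mathcal D,g\#p)\le\mathbb E\,\Psi_n(\hat D,\hat R)$ for all distributions and algorithms with scalar data and $k=1$. Then, for $0<d<1$ and $r>0$, $\liminf_n\Psi_n(d,r)$ satisfies both lower bounds of Theorem 2.*

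Thus the additive term $2/\sqrt n$ can be removed, and $\sqrt R$ can be replaced by a term that is linear for small $R$ and vanishes with $D$.

The theorem also limits what any bound of this kind can say. By (1), $G(D,R)\ge\mathrm{Var}(\nu)$, which is the error of a generator that always outputs the data mean. Since $F$ and $G$ agree up to constants, **the two training losses cannot certify more than a constant-factor improvement over that generator**. The factor tends to one as the bound tends to zero.

### 3.2. The anchor argument

**Main difficulty.** The change-of-measure estimate for a single Gaussian grows exponentially with $K_x$. It cannot simply be averaged, because a few inputs may have very large KL terms. We instead use the fact that all inputs share one decoder.

**Proof outline.** Suppose that $r$ is not extremely small, and put $\lambda=\log(1/d)$.

**Step 1 (Anchor).** Choose the data point $x_0$ that minimizes $K_x$ plus a multiple of $d_x$, and call the minimum $a$. A change of measure shows that the generated distribution is concentrated near $x_0$.

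**Step 2 (Separation).** The encoder of a point far from $x_0$ must be almost singular to $q_{x_0}$. The anchor has variance at least $\theta(a)$ in every direction. We show that each far point therefore costs at least $(1-o(1))\theta(a)\lambda$ more than the anchor.

**Step 3 (Budget).** To leading order, the far points have mass at most
$$\frac{r-a}{\theta(a)\lambda}\le\frac1\lambda\max_{\theta>0}\frac{r-\kappa(\theta)}{\theta}=\frac{e^{2r}-1}{2\lambda}.$$

The maximum is attained at $\theta=e^{-2r}$, which identifies the extremal model. The common class is encoded by $\mathcal N(0,e^{-2r})$, and a rare class is placed about $\sqrt{2\lambda}$ standard deviations away.

### 3.3. Tightness for optimally trained models

One might hope that the worst case comes from poorly trained models. It does not. Let $J_\beta=R+D/\beta$ be the $\beta$-VAE objective divided by $\beta$.

**Theorem 3.** *Fix $r>0$ and $\mathcal X=[0,1]$. Let $\nu_\beta$ put mass*
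$$\pi=(1+o(1))\frac{e^{2r}-1}{2\log(1/\beta)}$$
*at $1$ and the rest at $0$. As $\beta\to0$, the infimum of $J_\beta$ over Gaussian VAEs of all latent dimensions tends to $r$. Every family of models within $o(1)$ of the infimum satisfies $R\to r$, $\log D\sim\log\beta$, and*
$$W_2^2(\nu_\beta,g\#p)=(1+o(1))B(D,R)=(1+o(1))\pi .$$

The distribution $\nu_\beta$ may be an empirical distribution, so the theorem covers minimization of the training objective. Corollary 1 and Theorem 3 are proved in Appendix C.

## 4. Analysis of Hierarchical VAEs

### 4.1. Model setup

An *$L$-layer Gaussian VAE* has
$$p(z)=\prod_{l=1}^Lp(z_l\mid z_{<l}),\qquad q_x(z)=\prod_{l=1}^Lq_x(z_l\mid z_{<l}).$$
All factors are nondegenerate Gaussians with arbitrary widths and measurable parameters. The decoder may read every layer. Define $F_L$ and $G_L$ as before. The proof of Corollary 1(a) applies to $G_L$ without change.

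This class contains the Markov encoders of Futami and Fujisawa (2026, Section 4), paired with any Gaussian prior factorized in the same order.

### 4.2. The effect of depth

**Theorem 4.** *Suppose Assumption 1 holds. Fix $L$ and let $d\to0$.*

*(a) Let $L\ge1$ and $r=\gamma\log^{(2L)}(1/d)$ for a constant $\gamma>0$. Then $F_L(d,r)$ and $G_L(d,r)$ tend to $0$ if $\gamma<1/2$, and to $1$ if $\gamma>1/2$.*

*(b) Let $L\ge2$ and fix $r>0$. Then both $F_L(d,r)$ and $G_L(d,r)$ equal*
$$\big(\log^{(2L-2)}(1/d)\big)^{-\theta(r)+o(1)}.$$

The proof is in Appendix D. In the examples, each encoder layer repairs the rare failures of the preceding one. The repairs cost little KL because they are seldom needed, while the prior almost never makes them.

Only one bit passes between layers in these examples. It can be carried, at no KL cost and with arbitrarily small error, by an extra Gaussian coordinate having the same conditional law under prior and encoder. The lower bounds therefore also hold for Markov models whose decoder reads only $z_L$.

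### 4.3. The role of the inference order

Let $\mathrm{kl}$ denote binary relative entropy, and put
$$w(d,r)=\max\{w:\mathrm{kl}(d\|w)\le r\}\ \ge\ 1-e^{-r}.$$

**Proposition 1.** *Let Assumption 1 hold, $0<d<1$ and $r>0$. For arbitrary encoders, both suprema defining $F$ and $G$ equal $w(d,r)$. The same is true for two Gaussian layers with encoder $q_x(z_1)q(z_2\mid z_1)$ and prior $p(z_2)p(z_1\mid z_2)$.*

The proof is in Appendix E. In particular, no argument that applies equally to arbitrary encoders can prove Theorem 2.

## 5. Discussion and Related Work

The closest work is Futami and Fujisawa (2026), whose setting we use. Their proof discretizes the latent variable and applies data processing, so its final estimate does not exploit the Gaussian form. The bounds of Mbacke et al. (2023) and Chen et al. (2025) involve additional statistics of the model and concern $W_1$.

Kalinin (2026) studies Gaussian VAEs on a few prototypes. That work solves the symmetric two-class problem and finds that rare classes move into the prior's tail and can be under-generated. Our extremal example has this geometry. Our contribution is to prove that, at the right class weight, it is asymptotically the worst case among all bounded data sets and Gaussian VAEs.

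Several tools come from elsewhere. Lemma 1(a) is a simplified form of the sharp comparison between forward and reverse Gaussian KL divergences due to Zhang et al. (2021). Rare corrections that produce towers of exponentials come from Gaussian feedback coding; see Gallager and Nakiboğlu (2010), who credit Zigangirov. That construction controls means and gains one exponential per round. Controlling variances gives two here. The binary KL bound in Proposition 1 is standard, and its small-noise construction follows an idea of Dai and Wipf (2019).

## 6. Conclusion and Limitations

For Gaussian VAEs on bounded data, we have determined how much the reconstruction and KL terms can certify about generation. The answer improves the existing bound, but it never certifies much more than a constant generator achieves. A useful guarantee for diverse data must use further information, such as the distance between the aggregate posterior and the prior.

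Our results are worst-case statements over unrestricted networks. The exact constant in Theorem 2 is established only as $B\to0$. Theorem 3 concerns one layer, and we do not claim that the hierarchical examples minimize a training objective. We do not address the reconstruction generalization gap.

## A. Auxiliary Lemmas

An affine change of variables reduces any Gaussian reference measure to $p=\mathcal N(0,I)$. For $q=\mathcal N(\mu,\Sigma)$, where $\Sigma$ has eigenvalues $u_j$,
$$K=\mathrm{KL}(q\|p)=\tfrac12\|\mu\|^2+b,\qquad b=\sum_j\kappa(u_j).$$
In particular, $u_j\ge\theta(K)$ for all $j$. We use three elementary facts, valid for $a\ge0$ and $u,v\in(0,1]$:
$$e^{-2a-1}\le\theta(a)\le e^{-2a},\qquad \kappa(u)-\kappa(v)\le\frac v{2u},\qquad \frac{r-\kappa(u)}u\le\frac{e^{2r}-1}2. \tag{2}$$
The first follows from $-\log\theta(a)=2a+1-\theta(a)$. The second follows from $\kappa(u)-\kappa(v)\le\frac12\max\{0,\log(v/u)\}$. The third is $1+\log t\le t$ at $t=ue^{2r}$.

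For $0\le f\le1$ and $s>0$, the Donsker–Varadhan inequality gives
$$s\,Qf\le\mathrm{KL}(Q\|P)+e^sPf. \tag{3}$$

**Lemma 1.** *Let $K'=\mathrm{KL}(p\|q)$ and $0\le f\le1$.*

*(a) $K'\le\frac e2(e^{2K}-1)$.*

*(b) For $t>0$,*
$$pf-e^tqf\le p\{\log(p/q)>t\}\le\exp\Big(2-\frac{t}{11(K'+\sqrt{K'})}\Big).$$

*(c) If $K\le a$ and $0<\alpha<\theta(a)$, then $pf\le C(a,\alpha)(qf)^\alpha$.*

*Proof.* Rotate so that $\Sigma$ is diagonal.

(a) Since $e^{2K}-1$ is superadditive, it suffices to treat one coordinate, with mean $\mu$ and variance $u$. There,
$$2K'=\frac{1+\mu^2}u-1+\log u,\qquad e^{2K+1}=\frac{e^{\mu^2+u}}u\ge\frac{e^u+\mu^2}u .$$
It remains to show that $h(u)=e^u-eu-1+u-u\log u$ is nonnegative. The function $h''(u)=e^u-1/u$ is increasing and vanishes at some $u_0<1$. Since $h(1)=h'(1)=0$, convexity gives $h\ge0$ on $[u_0,\infty)$. Concavity and $h(0+)=0$ give the same on $(0,u_0]$.

(b) The first inequality follows by splitting according to whether $p\le e^tq$. Under $p$, the quadratic polynomial $Y=\log(p/q)$ has mean $K'$. With $v_j=1/u_j$,
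$$K'=\sum_j\big[\kappa(v_j)+\tfrac12v_j\mu_j^2\big],\qquad \mathrm{Var}\,Y=\sum_j\big[\tfrac12(v_j-1)^2+v_j^2\mu_j^2\big].$$
The inequality $(\sqrt v-1)^2\le2\kappa(v)$ yields $\mathrm{Var}\,Y\le2K'(2+\sqrt{2K'})^2$. Hence $\|Y\|_2\le4(K'+\sqrt{K'})$.

Gaussian hypercontractivity gives $\|Y\|_m\le(m-1)\|Y\|_2$ for quadratic polynomials and $m\ge2$ (Janson, 1997, Chapter 5). Apply Markov's inequality with $m=t/(e\|Y\|_2)$. If this value is below two, the claim is trivial.

(c) Put $s=\alpha/(1-\alpha)$. Hölder's inequality gives $pf\le(qf)^\alpha(\mathbb E_p(p/q)^s)^{1-\alpha}$, and
$$2\log\mathbb E_p(p/q)^s=\sum_j\Big[s\log u_j-\log\Big(1+s-\frac s{u_j}\Big)+\frac{s(1+s)\mu_j^2}{(1+s)u_j-s}\Big].$$
Here $u_j\ge\theta(a)>s/(1+s)$. On this range, the sum of the first two terms is smooth, vanishes to second order at $1$, and grows logarithmically. It is therefore at most $C\kappa(u_j)$. The last term is at most $C\mu_j^2$, so the whole sum is $O(K)$. ∎

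Let $\omega(q_0,q_1)=\int\min(q_0,q_1)$. For Gaussians $q_i$, define $\mu_i,b_i,K_i$ as above and put $\theta_i=\min\{1,\lambda_{\min}(\Sigma_i)\}$.

**Lemma 2.** *We have*
$$\log\frac1{2\omega(q_0,q_1)}\le\frac{\|\mu_1-\mu_0\|^2}{2(\theta_0+\theta_1)}+b_0+b_1\le2(K_0+K_1)e^{2K_1+1}.$$

*Proof.* Cauchy–Schwarz gives $(\int\sqrt{q_0q_1})^2\le2\omega$. With $m=\mu_1-\mu_0$,
$$-2\log\int\sqrt{q_0q_1}=\tfrac12m^\top(\Sigma_0+\Sigma_1)^{-1}m+\log\det\tfrac{\Sigma_0+\Sigma_1}2-\tfrac12\log\det(\Sigma_0\Sigma_1).$$
The first bound follows from $\log\det S\le\operatorname{tr}(S-I)$. The second uses $1\ge\theta_1\ge e^{-2K_1-1}$. ∎

**Lemma 3** (Cost of separation). *Suppose $K_0\le a$ and $\omega(q_0,q_1)\le e^{-\ell}$. Put $\theta=\theta(a)$ and $u=\theta\ell$. As $u\to\infty$, uniformly in all other parameters,*
$$K_1-a\ge(1-o(1))\theta\ell .$$

*Proof.* We have $\ell\ge u$, $\theta_0\ge\theta$, and $b_0\le a\le\frac12\log(1/\theta)\le\frac12\log\ell$. By (2),
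$$\tfrac12\|\mu_0\|^2\le\kappa(\theta)-\kappa(\theta_0)\le\frac{\theta_0\ell}{2u}.$$
Insert $\|\mu_1-\mu_0\|^2\le(1+u^{-1/2})\|\mu_1\|^2+(1+u^{1/2})\|\mu_0\|^2$ into Lemma 2. This gives
$$(1-o(1))\ell\le\frac{\|\mu_1\|^2}{2(\theta+\theta_1)}+b_1. \tag{4}$$

If $b_1\ge\sqrt\ell$, then $a=o(K_1)$. The right side of (4) is at most $K_1/\theta$, which proves the claim in this case.

If $b_1<\sqrt\ell$, then (4) gives $\frac12\|\mu_1\|^2\ge(1-o(1))(\theta+\theta_1)\ell$. Also, by (2),
$$b_1-a\ge\kappa(\theta_1)-\kappa(\theta)\ge-\frac{\theta_1\ell}{2u}.$$
Adding these two inequalities proves the claim. ∎

## B. Proof of Theorem 2

Take any sequence $(d,r)$ with $B=B(d,r)\to0$, and put $\lambda=\log(1/d)$. Then
$$\lambda\to\infty,\qquad e^{2r}\le1+2\lambda B=o(\lambda),\qquad B\ge d+r/\lambda. \tag{5}$$

### B.1. Upper bound

Take any accompanying sequence of models with $D\le d$ and $R\le r$. We show that $A\le(1+o(1))B$. By passing to subsequences, it suffices to treat two cases.

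**Case 1: $r\ge\lambda^{-10}$.** Here $B\ge\lambda^{-11}$. Define
$$a_x=K_x+\frac{d_x}{d\lambda^{12}},\qquad r'=r+\lambda^{-12},$$
so that $\mathbb E_\nu a_x\le r'$. Let $x_0$ minimize $a_x$ on the support of $\nu$. Put $a=a_{x_0}$ and $\theta=\theta(a)$. Eventually $a\le r'\le\lambda$, so $d_{x_0}\le d\lambda^{13}$. Moreover, $\theta\lambda\to\infty$ by (2) and (5).

Lemma 1(a,b) with $t=\lambda/2$ gives
$$\mathbb E_p\|x_0-g\|^2\le\sqrt d\,\lambda^{13}+\exp(2-c\lambda e^{-2r})=o(B). \tag{6}$$
For the last step, note that $\lambda e^{-2r}\ge(\lambda^{-1}+2B)^{-1}\ge\frac13B^{-1/11}$.

Call $x$ *far* if $\|x-x_0\|>\lambda^{-6}$. We claim that, uniformly over far points,
$$a_x-a\ge(1-o(1))\theta\lambda. \tag{7}$$
This is immediate if $a_x\ge2\lambda$. Otherwise $d_x\le2d\lambda^{13}$. Integrate
$$\|x-g\|^2+\|x_0-g\|^2\ge\tfrac12\|x-x_0\|^2$$
against $\min(q_x,q_{x_0})$. We obtain $\omega(q_{x_0},q_x)\le6d\lambda^{25}=e^{-(1-o(1))\lambda}$, and Lemma 3 proves (7).

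Since $a_x\ge a$ on the support, Markov's inequality and (2) give
$$\nu(\text{far})\le(1+o(1))\frac{r'-\kappa(\theta)}{\theta\lambda}\le(1+o(1))\frac{e^{2r'}-1}{2\lambda}\le(1+o(1))B.$$
Thus $\mathbb E_\nu\|x-x_0\|^2\le\lambda^{-12}+\nu(\text{far})\le(1+o(1))B$. Minkowski's inequality and (6) finish this case.

**Case 2: $r<\lambda^{-10}$.** Write $A_x=\mathbb E_p\|x-g\|^2$. Call $x$ *cheap* if $K_x\le\lambda^{-5}$. For cheap points, Lemma 1(a,b) with $t=1/\lambda$ gives
$$A_x\le e^{1/\lambda}d_x+\exp(2-c\lambda^{3/2})\le e^{1/\lambda}d_x+d^2. \tag{8}$$
Cheap points have mass at least $1-\lambda^{-5}$. One of them, $x_0$, therefore has $d_{x_0}\le2d$, and so $A_{x_0}\le3d$.

The event $E=\{\|g-x_0\|>\lambda^{-8}\}$ has $p(E)\le3d\lambda^{16}$. Outside $E$, the loss $\|x-g\|^2$ is within $2\lambda^{-8}$ of $\|x-x_0\|^2$. Hence, for every $x$,
$$A_x\le d_x+4\lambda^{-8}+p(E)+q_x(E).$$
Inequality (3) with $s=\lambda-24\log\lambda$ gives $q_x(E)\le(K_x+3\lambda^{-8})/s$. If $x$ is not cheap, then $\lambda^{-8}\le K_x\lambda^{-3}$, and consequently
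$$A_x\le d_x+(1+o(1))K_x/\lambda .$$
Averaging this with (8) gives $A\le(1+o(1))(d+r/\lambda)\le(1+o(1))B$.

Both cases use only the triangle inequality in $\mathcal X$. The upper bound therefore holds in any metric space of diameter at most one.

### B.2. Lower bound

Put $v=e^{-2r}$, $u=v\lambda$ and $\tau=\sqrt{2u}$. By (5), $u\to\infty$. Use the encoders
$$q_0=\mathcal N(0,v),\qquad q_1=\mathcal N\big((1+1/u)\tau,\;v/u^2\big).$$
Each falls on the opposite side of $\tau$ from its mean with probability $\eta=\Phi(-\sqrt{2\lambda})=o(d)$. Also,
$$K_0=r-\frac{1-v}2,\qquad K_1-K_0\le H:=(1+1/u)^2u+\log u=(1+o(1))u.$$
Give the point $1$ the weight
$$\pi=\frac{1-v}{2H}=(1+o(1))\frac{e^{2r}-1}{2\lambda},$$
and give $0$ the rest. Then $R\le r$. Let $g=1$ on $(\tau,\infty)$ and $g=h:=\sqrt{d-\eta}$ elsewhere. Then $D\le h^2+\eta=d$.

The generated mass at $1$ is $\rho=\Phi(-\tau)\le e^{-u}/\sqrt u$. We check that $\rho=o(B)$. If $r\le1/\lambda$, then $u\ge\lambda-2$ and $\rho=o(d)$. Otherwise $B\ge\lambda^{-2}$, and (5) gives $u\ge1/(3\sqrt B)$.

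Every coupling puts mass at least $1-\pi-\rho$ on $(0,h)$ and at least $\pi-\rho$ on $(1,h)$. Therefore
$$W_2^2\ge(1-\pi-\rho)h^2+(\pi-\rho)(1-h)^2=(1-o(1))B.$$

### B.3. All parameter values

Take $\delta\le1$ from the first assertion with $\varepsilon=1/2$. Only $B(d,r)>\delta$ remains. In that case $G\le1\le\min\{1,B\}/\delta$. By continuity, $B(td,tr)=\delta$ for some $t\in(0,1)$. Hence $F(d,r)\ge F(td,tr)\ge\delta/2$. ∎

## C. Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* (a) Let $m,V$ be the mean and variance of $\mathcal D$, and let $\hat m$ be the sample mean. Put $s=n^{-1/2}$ and $b^2=\mathbb E\,\mathbb E_p\|\hat m-g\|^2$. Then
$$\mathbb E\hat A=(1-s^2)V+b^2,\qquad \mathbb E\|m-\hat m\|^2=s^2V.$$
The independent coupling and Minkowski's inequality give
$$\mathbb E\,W_2^2(\mathcal D,g\#p)\le V+(b+s\sqrt V)^2\le(1+s)V+\frac{b^2}{1-s}=\frac{\mathbb E\hat A}{1-s}.$$
Finally, $\hat A\le G(\hat D,\hat R)$ for every sample and every model.

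(b) Fix a two-point example with $D<d$ and $R<r$. Take $\mathcal D=\nu$, and let the algorithm always return this model. The pair $(\hat D,\hat R)$ is bounded and converges to $(D,R)$ in probability. Monotonicity and pointwise boundedness give $W_2^2(\nu,g\#p)\le\liminf_n\Psi_n(d,r)$. Apply the examples of Theorem 2 at $(td,tr)$ and let $t\uparrow1$. ∎

*Proof of Theorem 3.* Use the encoders of Appendix B.2 with $d=\beta$, and set $h=0$. For the prescribed $\pi$ this gives $R\le r+o(1)$ and $D=o(\beta)$. Thus $\inf J_\beta\le r+o(1)$.

Now take any models with $J_\beta\le r+o(1)$. They have $R\le r+o(1)$ and $0<D\le(r+1)\beta$, where positivity holds because two Gaussians always overlap. By (1) and Theorem 2,
$$\pi(1-\pi)\le A\le(1+o(1))B(D,R)\le(1+o(1))\pi.$$
So $A\sim B(D,R)\sim\pi$. Since $D=o(\pi)$,
$$\frac{e^{2R}-1}{\log(1/D)}\sim\frac{e^{2r}-1}{\log(1/\beta)}.$$
Together with the upper bounds on $R$ and $D$, this forces $R\to r$ and $\log D\sim\log\beta$. In particular, $\inf J_\beta\to r$.

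By (6), some $x_0\in\{0,1\}$ has $W_2^2(\delta_{x_0},g\#p)=o(\pi)$. Eventually $W_2^2(\nu_\beta,\delta_{x_0})\ge\pi$, so the triangle inequality gives $W_2^2(\nu_\beta,g\#p)\ge(1-o(1))\pi$. The reverse inequality follows from $A\sim\pi$. ∎

## D. Proofs for Hierarchical VAEs

### D.1. Two lemmas

**Lemma 4.** *Let $Q,P$ have $L\ge0$ Gaussian layers in the same order. For $0\le f\le1$ and $T>0$,*
$$T\,Pf\le\mathrm{KL}(Q\|P)+\exp^{(2L)}(2T+2)\,Qf.$$

*Proof.* Put $M=\exp^{(2)}(2T+1)$. We first show, for a single layer, that
$$T\,pf\le K+M\,qf. \tag{9}$$
This is trivial if $K\ge T$. Otherwise let $s=\frac e2(e^{2T}-1)\ge T$. Lemma 1(a) and convexity give $K'\le sK/T$. By (3), $s\,pf\le K'+e^sqf$. Multiplying by $T/s$ proves (9).

Now use induction, the case $L=0$ being trivial. Apply (9) to the first layer and the function $P(f\mid z_1)$. Then apply the induction hypothesis conditionally on $z_1$, with $M$ in place of $T$. The KL chain rule and $2M+2\le M^e=\exp^{(2)}(2T+2)$ complete the proof. ∎

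**Lemma 5.** *For $L\ge1$ and $T\ge4$, there is a model with $L$ scalar layers, $\nu=\delta_0$ and $g\in\{0,1\}$ such that*
$$R\le T+\log(2T)+1\le2T,\qquad D\le\frac1{\exp^{(2L)}(2T)},\qquad W_2^2\ge1-\frac2T.$$

*Proof.* Set $T_1=T$ and $T_{l+1}=\exp^{(2)}(2T_l)$. Use independent standard normal priors. Say that layer $l$ *hits* if $|z_l|\le1/T_l$. The decoder outputs $0$ if some layer hits and $1$ otherwise. Thus $W_2^2\ge1-\sum_l1/T_l\ge1-2/T$.

Until the first hit, the encoder uses $\mathcal N(0,\sigma_l^2)$ with $\sigma_l=e^{-T_l}/(2T_l)$. Afterwards it follows the prior. An active layer misses with probability at most $\exp(-2e^{2T_l})=T_{l+1}^{-2}$. Its conditional KL is at most $T_l+\log(2T_l)\le2T_l$. Therefore
$$R\le T+\log(2T)+\sum_{l\ge2}\frac2{T_l},\qquad D\le T_{L+1}^{-2}.$$
The sum is at most one, and $T_{L+1}\ge\exp^{(2L)}(2T)$. ∎

### D.2. Proof of Theorem 4(a)

For $\gamma>1/2$, apply Lemma 5 with $T=\frac12\log^{(2L)}(1/d)$. For $\gamma<1/2$ and $L=1$, apply Theorem 2.

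Let $L\ge2$, and from now on put $y=\log^{(2L-2)}(1/d)$. Applying Lemma 4 to layers $2,\dots,L$, conditionally on $z_1$, gives
$$(y/2-1)\,\mathbb E_{z_1\sim q_x}\mathbb E_p\big[\|x-g\|^2\mid z_1\big]\le K_x+d_x/d. \tag{10}$$
Write the later prior layers as functions of $z_1$ and independent Gaussian noise $\xi$. The decoder then maps $z_1$ into $L^2(\xi;\mathcal X)$. This metric space has diameter at most one and contains $\mathcal X$ as the constant functions.

We obtain a one-layer model with the same $A$, rate at most $r$, and distortion at most $d'=(r+1)/(y/2-1)$. Since $e^{2r}=(\log y)^{2\gamma}$ and $\log(1/d')\sim\log y$, we have $B(d',r)\to0$ when $\gamma<1/2$. Appendix B.1 gives $A\to0$. ∎

### D.3. Proof of Theorem 4(b)

Fix $0<\varepsilon<r$.

**Lower bound.** Take $\nu=\delta_0$ and $v=\theta(r-\varepsilon)$. Encode the first layer by $\mathcal N(0,v)$, and put $\tau=\sqrt{2v\log(y/\varepsilon)}$. If $z_1\le\tau$, follow the prior and output $0$. Otherwise run Lemma 5 on the remaining layers with $T=y/2$.

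The second event has encoder probability at most $\varepsilon/y$. Hence $R\le r$ and $D\le d$, while
$$W_2^2\ge\tfrac12\Phi(-\tau)=y^{-v+o(1)}.$$
Let $\varepsilon\downarrow0$.

**Upper bound.** Fix $0<\alpha<\theta(r+\varepsilon)$. Constants below depend only on $r,\varepsilon,\alpha$. Choose $x_0$ with $K_{x_0}+\varepsilon d_{x_0}/d\le r+\varepsilon$. Inequality (10) and Lemma 1(c), applied to the first layer, give
$$\mathbb E_p\|x_0-g\|^2\le Cy^{-\alpha}. \tag{11}$$

We claim that, for large $y$, every $x$ with $\|x-x_0\|^2\ge1/y$ satisfies
$$H:=1+K_x+d_x/d\ge cy. \tag{12}$$
Given (12), Markov's inequality yields $\mathbb E_\nu\|x-x_0\|^2\le C/y$. With (11), this gives $A\le Cy^{-\alpha}$. Letting $\varepsilon\downarrow0$ and $\alpha\uparrow\theta(r)$ then finishes the proof.

To prove (12), we may assume $H\le y$. Let $\omega_2$ be the overlap $\omega$ of the laws of $(z_1,z_2)$ under $q_x$ and $q_{x_0}$. We bound it from both sides.

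*Upper bound on $\omega_2$.* Apply Lemma 4 to the remaining $L-2$ layers, for both inputs, with $T=\frac12\exp^{(2)}(y)-1$. The two losses sum to at least $1/(2y)$ everywhere. Add the two conditional inequalities and integrate against the minimum of the two laws. This gives $T\omega_2/(2y)\le C+H$. For large $y$, therefore,
$$\omega_2\le\exp(-e^y/2). \tag{13}$$

*Lower bound on $\omega_2$.* In this paragraph and the next, densities refer to $z_1$. Let $k_x(z_1)$ and $k_0(z_1)$ be the conditional KL terms of the second layer for $x$ and $x_0$. Define
$$E=\{k_x\le4H,\ \log(q_x/p)\le4H\}.$$
Under $q_x$, both $k_x$ and the positive part of $\log(q_x/p)$ have mean at most $H$. Hence $q_x(E)\ge1/2$ and $\int_E\min(p,q_x)\ge e^{-4H}/2$.

By Lemma 1(a,b), the set $\{\log(p/q_{x_0})>CH\}$ has $p$-mass at most $e^{-4H}/4$ for a suitable $C$. Removing it shows that $\int_E\min(q_{x_0},q_x)\ge e^{-C_1H}$. Next remove $\{k_0>2(r+\varepsilon)e^{C_1H}\}$, whose $q_{x_0}$-mass is at most $e^{-C_1H}/2$.

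On what remains of $E$, Lemma 2 bounds the conditional overlap of the second layer from below by $\frac12\exp(-2(k_0+k_x)e^{8H+1})$. Consequently,
$$\omega_2\ge\exp(-e^{C_2H}).$$
Comparison with (13) gives $C_2H\ge y-\log2$, which proves (12). ∎

## E. Proof of Proposition 1

Given $(x,z)$, draw a bit with mean $\|x-g(z)\|^2$. Data processing gives $\mathrm{kl}(D\|A)\le R$. Since $\mathrm{kl}(\cdot\|A)$ decreases on $[0,A]$, this implies $A\le w(d,r)$.

For equality, take $\nu=\delta_0$ and $p=\mathcal N(0,1)$. Let $g$ be the indicator of a half-line of prior mass $w$. Let $q^*$ have density $d/w$ relative to $p$ on that half-line, and $(1-d)/(1-w)$ elsewhere. Then $D=d$, $R=\mathrm{kl}(d\|w)$ and $W_2^2=w$.

To approximate this with two Gaussian layers, let $S$ be the increasing map that sends $\mathcal N(0,1)$ to $q^*$. Its derivative is positive and continuous except for one finite jump. It tends to one at both infinities, by the Gaussian tail asymptotics. Thus $S$ is bi-Lipschitz. Set
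$$q(z_1)=\mathcal N(0,1),\qquad q(z_2\mid z_1)=\mathcal N\big(S(z_1),\sigma^2S'(z_1)^2\big),$$
$$p(z_2)=\mathcal N(0,1),\qquad p(z_1\mid z_2)=\mathcal N\big(S^{-1}(z_2),\sigma^2\big),$$
and decode by $g(z_2)$. Writing $z_2=S(z_1)+\sigma S'(z_1)\xi$, we have
$$\log\frac qp=\frac{z_2^2-z_1^2}2-\log S'(z_1)+\frac{(z_1-S^{-1}(z_2))^2}{2\sigma^2}-\frac{\xi^2}2 .$$
As $\sigma\to0$, the last two terms cancel almost surely. Dominated convergence gives $R\to\mathrm{KL}(q^*\|\mathcal N(0,1))=\mathrm{kl}(d\|w)$ and $D\to d$, while $W_2^2=w$.

Apply this construction with $d'<d$ and $\mathrm{kl}(d'\|w)<r$. Letting $d'\uparrow d$ and $w\uparrow w(d,r)$ completes the proof. ∎
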